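# How Many Colors Does Language Identification Need Without the Axiom of Choice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the number of colors needed for language identification can be anything other than two or infinity. A global terminal coloring attaches, once and for all, a color to each string of each infinite language. Charikar, Kleinberg and Pabbaraju used a well-ordering of the continuum to find a global coloring with two colors under which every countable collection is identifiable in the limit. They also showed that no Borel coloring achieves this with finitely many colors.

We show that every intermediate value occurs. Relative to an inaccessible cardinal, for each $k\ge2$ it is consistent with ZF and Dependent Choice that $k$ colors suffice and $k-1$ do not. The lower bound covers all colorings, with no regularity assumption. Thus each color removed from the palette costs strictly more choice. This remains true in the presence of a nonprincipal ultrafilter and a Hamel basis, which do not even guarantee a finite palette. Conversely, a two-color scheme yields neither object.

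The main tool is an amalgamation lemma for Mathias reals. It produces two nested languages that a given $(k-1)$-coloring cannot separate, although suitable $k$-colorings of all languages constructible from either one can be merged.

## 1 Introduction

In Gold's model of identification in the limit [Gol67], a learner watches the strings of an unknown language arrive in an adversarial order. The language lies in a known countable collection, and the learner's guesses must eventually all be right. Positive examples never refute a guess that is too large, so the task is often impossible. Angluin [Ang80] determined exactly when it can be done.

**Terminal colorings.** Charikar, Kleinberg and Pabbaraju [CKP26a, CKP26b] study what happens when examples carry annotations. A *global terminal $k$-coloring* assigns to every infinite language $L$ a function $c_L$ from $L$ to a palette of $k$ colors. The learner sees each string of the target together with its color. Call the coloring *identifying* if it makes every countable collection of infinite languages identifiable, and put
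$$\chi=\min\{k:\text{there is an identifying global terminal }k\text{-coloring}\},$$
with $\chi=\infty$ if there is no such $k$.

The first main theorem of [CKP26a] gives $\chi=2$, by recursion along a well-ordering of the continuum. The second says that no identifying coloring with a finite palette is Borel. Its proof needs only the Ramsey property of Borel sets. It therefore gives $\chi=\infty$ in Solovay's model [Sol70], where Dependent Choice (DC) holds and all sets of reals have that property [Mat77].

Intermediate palette sizes are known to matter for the stricter goal of non-uniform identification [MSVY26]. For identification in the limit, the two known values suggest that the hard part is making the palette finite, and that its exact size is a matter of encoding. Other coloring problems behave this way. If the graph generated by a Borel function has a finite Borel coloring, it has one with three colors [KST99]. The compactness principles for graph $k$-coloring, $k\ge3$, are all equivalent in ZF [Läu71].

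So suppose we are handed an identifying scheme with a hundred colors. Can we turn it into one with two? The obvious attempt writes each color in binary across a block of consecutive strings. It fails because a sublanguage can keep one string from each block and spell something else.

**The present work: Every palette size can be optimal.** We show that no method justified by ZF+DC can save even one color. All our consistency statements assume the consistency of ZFC with an inaccessible cardinal.

**Theorem 1** (Every finite value occurs, see Theorem 5.3). *For every integer $k\ge2$, the theory $\mathrm{ZF}+\mathrm{DC}+(\chi=k)$ is consistent.*

Hence the statements $\chi\le2$, $\chi\le3$, $\chi\le4,\dots$ form a strictly decreasing chain of choice principles.

**Comparison with other non-constructive objects.** A nonprincipal ultrafilter on $\mathbb N$ gives a set without the Ramsey property, so it removes the obstruction found in [CKP26a]. One might hope to use it, or a Hamel basis of $\mathbb R$ over $\mathbb Q$, in place of the well-ordering. In fact these objects place no constraint on $\chi$.

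**Theorem 2** (Ultrafilters and Hamel bases save no color, see Theorem 5.3). *For every $k\in\{2,3,\dots,\infty\}$, it is consistent with ZF+DC that $\chi=k$ and that there exist both a nonprincipal ultrafilter on $\mathbb N$ and a Hamel basis.*

**Theorem 3** (Colorings yield neither, see Theorem 5.4). *For every $k\in\{2,3,\dots,\infty\}$, it is consistent with ZF+DC that $\chi=k$ and that neither object exists.*

| Assumption added to ZF+DC | Possible values of $\chi$ |
|---|---|
| The reals can be well-ordered | $2$ [CKP26a] |
| All sets of reals are Ramsey | $\infty$ (by the argument of [CKP26a]) |
| An ultrafilter and a Hamel basis exist | each of $2,3,\dots,\infty$ (Theorem 2) |
| Neither exists | each of $2,3,\dots,\infty$ (Theorem 3) |

*Table 1: The optimal number of colors under different axioms.*

Chromatic numbers have long been known to depend on choice [SS03]. Our models use the balanced forcing method of Larson and Zapletal [LZ20], which has roots in the study of generic ultrafilters by Di Prisco and Todorčević [DT03]. Zapletal [Zap21] used it to separate countable colorability of rectangle hypergraphs in successive dimensions. Here the problem is fixed and the finite palette varies. The main new ingredient is Lemma 5.1.

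## 2 Overview of Techniques

### 2.1 Upper Bounds

We add a $k$-coloring to Solovay's model by countable approximations. Call a partial coloring of $\mathbb N$ a *pattern* if it uses all $k$ colors infinitely often. An approximation colors countably many languages by patterns, none containing another. It also lists countably many patterns that future colorings may not contain.

An approximation is *complete* for an inner model $M$ if it colors exactly the languages of $M$ and lists exactly the patterns of $M$. Such an approximation settles every question about the final model whose parameters are definable from members of $M$.

### 2.2 Lower Bounds

**Reduction to two languages.** Suppose the final model has an identifying $(k-1)$-coloring. Add a generic language $L_g$ to $M$, and extend the approximation to one that is complete for $M[g]$. This settles the hypothetical coloring $J(g)$ of $L_g$.

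We seek $g,h$ such that $L_g\subsetneq L_h$, the colorings $J(g)$ and $J(h)$ agree, and $L_g$ contains the tell-tale of $L_h$. As in the finite-prefix lower bound of [CKP26a], the larger language takes private strings until both languages are about to use the same color. Then they take a common string. The difficulty is that the two approximations must remain compatible, although each colors every language in its own model.

**Cells.** We cut $\mathbb N$ into intervals, called cells, with one cell around each string of $L_g$. Every new language of $M[g]$ gets a coloring that is constant on cells, and likewise for $h$. Thus a $k$-coloring from $M[h]$ shows only one value around each common string.

**The spare color.** Fix such a $k$-coloring. For each of the at most $k-1$ recurring colors of $J(h)$, choose one value that accompanies it infinitely often. Some value $v^*$ is never chosen. The larger language can then match the smaller one forever while avoiding $v^*$ on all cells of common strings.

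A pattern from $M[g]$ must predict $v^*$ infinitely often. It could still be right on private cells, so we build two candidates for $h$ with disjoint private cells. A late prediction is wrong for one of them, and we continue with that one.

## 3 Preliminaries

A *language* is an infinite subset of $\mathbb N$, and $[k]=\{0,\dots,k-1\}$. Functions are identified with their graphs, so a learner for the target $L$ sees an enumeration of $c_L$. Learners are arbitrary functions. The *distinguishable coloring condition* of [CKP26b] says that $c_A\not\subseteq c_B$ whenever $A\ne B$.

We need two parts of the characterization in [CKP26b]. We include the standard proofs to show that DC suffices.

**Lemma 3.1** (ZF+DC). *Let $c$ be a global terminal coloring.*

1. *If $c$ satisfies the distinguishable coloring condition, it is identifying.*
2. *If $c$ is identifying, every language $B$ has a* tell-tale bound*: a number $n$ such that no language $A\subsetneq B$ both agrees with $B$ below $n$ and satisfies $c_A\subseteq c_B$.*

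*Proof.* For (1), guess the first listed language whose coloring contains the sample. Every wrong language is eventually refuted.

For (2), suppose that each $n$ has a counterexample $A_n$, and that some learner identifies $\{B,A_0,A_1,\dots\}$. Given a finite sequence from $c_B$, append the least missing member of $c_B$. Choose $n$ above all strings shown, and enumerate $c_{A_n}$ until the learner guesses $A_n$. Repeating this produces an enumeration of $c_B$ with infinitely many wrong guesses. ∎

**The Solovay model.** Let $\kappa$ be inaccessible in the constructible universe $\mathbf L$. Let $W$ be the $\mathbf L(\mathbb R)$ of a $\mathrm{Coll}(\omega,{<}\kappa)$-generic extension of $\mathbf L$. We work in $W$ unless stated otherwise.

For a real $x$, write $M_x=\mathbf L[x]$, and call such a model *small*. It satisfies ZFC and the Continuum Hypothesis (CH), and has a well-ordering uniformly definable from $x$. Write $\mathrm{OD}_x$ for "definable in $W$ from $x$ and ordinals". We use the following facts [Sol70; Jec03, Chapter 26].

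- **(S1)** $W$ satisfies ZF+DC, and every set is $\mathrm{OD}_x$ for some real $x$.
- **(S2)** The ordinal $\omega_1^W=\kappa$ is inaccessible in each $M_x$. Hence $M_x$ has only countably many reals and sets of reals, and generic filters over $M_x$ exist for its posets of size less than $\kappa$.
- **(S3)** For each formula $\varphi$ there is a formula $\varphi^*$ such that, for every real $x$ and $a\in M_x$, we have $W\models\varphi(a)$ if and only if $M_x\models\varphi^*(a,\kappa)$. In particular, every $\mathrm{OD}_x$ subset of a member of $M_x$ belongs to $M_x$.
- **(S4)** For all reals $x,y$, there are $\lambda<\kappa$ and a $\mathrm{Coll}(\omega,\lambda)$-generic function $f$ over $M_x$ with $y\in M_x[f]$.

Each generic object over $M_x$ used below is equivalent to a real, so it generates another small model. Applying (S3) there, together with the forcing theorem, gives:

- **(S5)** If such a generic object lies in an $\mathrm{OD}_x$ set, then its filter contains a condition all of whose generic objects lie in that set.

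Finally, $\sigma$-closed forcing over a model of ZF+DC preserves DC and adds no reals (see [LZ20]).

## 4 Collection-independent $k$-coloring

Fix $k\ge2$. A *pattern* is a partial function from $\mathbb N$ to $[k]$ that takes each value infinitely often. We use three posets.

- $\mathbb C_k$ consists of pairs $(C,D)$ of countable sets of patterns, where the members of $C$ have distinct domains and none contains another. We put $(C',D')\le(C,D)$ if $C'\supseteq C$, $D'\supseteq D$, and no member of $C'\setminus C$ contains a member of $D$.
- $\mathbb U$ consists of countable families $U\subseteq\mathcal P(\mathbb N)$ whose finite intersections are infinite, ordered by reverse inclusion.
- $\mathbb H$ consists of countable $\mathbb Q$-linearly independent sets $H\subseteq\mathbb R$, ordered by reverse inclusion.

Let $\mathbb P$ be the product of any selection of these three, possibly none. Write $C^p,D^p,U^p,H^p$ for the coordinates of $p\in\mathbb P$. Clauses about an absent coordinate are to be ignored. The coordinatewise union of a descending sequence is a lower bound, so $\mathbb P$ is $\sigma$-closed.

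**Definition 4.1** (Complete conditions). Let $M$ be small. A condition $p\in M$ is *$M$-complete* if, in $M$:

- every language is the domain of a member of $C^p$;
- $D^p$ is the set of all patterns;
- $U^p$ is a nonprincipal ultrafilter and $H^p$ is a Hamel basis.

These sets are countable in $W$ by (S2).

Two patterns $d,e$ *cross* if each pair in $[k]^2$ equals $(d(u),e(u))$ for infinitely many $u$. No pattern crosses itself, and enlarging two crossing patterns keeps them crossing. An $M$-complete condition $p$ is *tidy* if, outside an exceptional subset that is countable in $M$, no two members of $C^p$ cross.

**Lemma 4.2.** *Let $M$ be small, and let $p_0\in M$ be a condition whose coordinates are countable in $M$. Then $p_0$ has a tidy $M$-complete extension.*

*Proof.* Work in $M$. Extend $U^{p_0}$ and $H^{p_0}$ by Zorn's lemma, and let $D$ be the set of all patterns. Using CH, list the uncolored languages in order type $\omega_1$.

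On reaching $L$, let $E$ be the countable set consisting of $C^{p_0}\cup D^{p_0}$ and the patterns chosen so far. Choose an infinite $Y\subseteq L$ that, for each $e\in E$, is almost contained in or almost disjoint from $e^{-1}(1)$. Define $d:L\to[k]$ to be $0$ outside $Y$, and independent and uniformly random on $Y$.

Almost surely $d$ is a pattern. For $e\in E$, the event $d\subseteq e$ has probability zero. So does $e\subseteq d$, which requires the infinite set $e^{-1}(1)$ to lie in $Y$ and receive color $1$. Add to $C$ a pattern $d$ that avoids all these events.

Since $d^{-1}(1)\subseteq Y$, one of the pairs $(1,0),(1,1)$ occurs only finitely often as $(d(u),e(u))$. Thus $d$ crosses no $e\in E$. The final condition is tidy, with exceptional set $C^{p_0}$. ∎

**Theorem 4.3.** *Let $G\subseteq\mathbb P$ be generic over $W$. Then $W[G]$ satisfies ZF+DC and has the same reals as $W$. The factor $\mathbb C_k$ adds a global $k$-coloring satisfying the distinguishable coloring condition. The factors $\mathbb U$ and $\mathbb H$ add a nonprincipal ultrafilter and a Hamel basis, respectively.*

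*Proof.* The first assertion follows from $\sigma$-closure. Given a condition and a real, choose a small $M$ containing the real and enumerations of the condition's coordinates. Lemma 4.2 extends the condition to an $M$-complete one. By density, the union of $G$ colors every language, decides every subset of $\mathbb N$, and spans every real. ∎

For the lower bound, we need complete extensions of a prescribed shape. This is the purpose of tidiness.

**Lemma 4.4.** *Let $M\subseteq N$ be small, and let $p$ be tidy and $M$-complete. Let $\mathcal I\in N$ be a partition of $\mathbb N$ into finite intervals such that every pattern in $M$ takes two values on some interval. Then $p$ has an $N$-complete extension $q$ in which every member of $C^q\setminus C^p$ is constant on each interval. Moreover, $U^q$ can be any ultrafilter of $N$ extending $U^p$.*

*Proof.* Work in $N$. Only $C^q$ needs attention. List the languages outside $M$ in order type at most $\omega_1$. On reaching $L$, let $E$ consist of the exceptional members of $C^p$ and the new patterns chosen so far.

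Draw two independent colorings $d,d'$ of $L$, each by giving every interval an independent uniform color. Almost surely they are crossing patterns, and neither contains or is contained in a member of the countable set $E$. Fix such a pair.

By the hypothesis on $\mathcal I$, neither contains a pattern from $M$. If both were contained in non-exceptional members of $C^p$, those members would cross, which is impossible. So one of them is contained in no member of $C^p$, and we use it to color $L$. ∎

The next two lemmas verify that $\mathbb P$ is balanced, in the manner of [LZ20].

**Lemma 4.5** (Merging). *Let $M\subseteq N_0,N_1$ be small, let $p$ be $M$-complete, and let $q_i\le p$ be $N_i$-complete. Suppose that:*

1. *every real in $N_0\cap N_1$ lies in $M$;*
2. *for $i=0,1$, no member of $C^{q_i}\setminus C^p$ contains a pattern from $N_{1-i}$;*
3. *every member of $U^{q_0}$ meets every member of $U^{q_1}$.*

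*Then the coordinatewise union of $q_0,q_1$ is a condition extending both. The hypotheses hold whenever $N_0,N_1$ are mutually generic extensions of $M$.*

*Proof.* By (1), a language colored by both conditions is already colored by $p$. By (2), no member of $C^{q_0}\cup C^{q_1}$ contains another, and the restrictions imposed by $D^{q_0}$ and $D^{q_1}$ are respected. The intersections in (3) are infinite because both ultrafilters contain the cofinite sets.

Suppose a rational combination from $H^{q_0}$ equals one from $H^{q_1}\setminus H^p$. By (1), their value lies in $M$, hence in the span of $H^p$. Independence of $H^{q_1}$ makes the second combination trivial, and then the first is trivial too.

For the last assertion, let $X\in N_0$ and $Y\in N_1$ be subsets of $\mathbb N$ or $\mathbb N^2$ with $X\subseteq Y$. Take $(r_0,r_1)$ in the product generic filter forcing this inclusion. Let $X^*\in M$ be the set of points that some extension of $r_0$ forces into $X$. Then $X\subseteq X^*\subseteq Y$.

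Taking $X=Y$ proves (1). A failure of (2) would put a pattern $X^*\in D^p$ inside a member of $C^{q_i}\setminus C^p$, contrary to $q_i\le p$. A failure of (3) would give $X^*\in M$ lying in $U^{q_0}$ with its complement in $U^{q_1}$, although both extend $U^p$. ∎

**Lemma 4.6** (Decision). *An $M_x$-complete condition $p$ decides every statement of the forcing language whose names are $\mathrm{OD}_x$.*

*Proof.* Otherwise, two extensions of $p$ force the statement and its negation. By (S4), their coordinates are countable in some collapse extension $M_x[f]$. By Lemma 4.2, each answer is forced by an $M_x[f]$-complete extension of $p$.

This is an $\mathrm{OD}_x$ property of $f$. By (S5) and (S2), it holds of two mutually generic functions $f_0,f_1$. Take an $M_x[f_0]$-complete extension of $p$ forcing the statement, and an $M_x[f_1]$-complete one forcing its negation. They are compatible by Lemma 4.5, a contradiction. ∎

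## 5 No collection-independent $(k-1)$-colorings

### 5.1 Generic languages and their cells

Fix $M=M_x$. In this subsection and the next, *definable* means $\mathrm{OD}_x$.

By CH, $M$ has a *selective* ultrafilter $\mathcal S$. This is a nonprincipal ultrafilter such that, for each sequence $(Z_i)\in M$ of its members, some $Z\in\mathcal S$ satisfies $Z\cap(i,\infty)\subseteq Z_i$ for all $i\in Z$. Let $\Omega$ be the set of infinite $g\subseteq\mathbb N$ that are almost contained in every member of $\mathcal S$. Write each $g\in\Omega$ as
$$g=\{a_0<y_0<a_1<y_1<\cdots\},\qquad\text{and put}\qquad L_g=\{y_0,y_1,\dots\}.$$
The $a_i$ are the *boundaries* of $g$, and the $y_i$ are its *strings*. Its *cells* are $[0,a_0)$ and the intervals $[a_i,a_{i+1})$. A partial function into $[k]$ is *$g$-cellular* if it is constant on each cell.

Every pattern $d\in M$ takes two values on some cell of $g$. Indeed, selectivity gives $Z\in\mathcal S$ such that $d$ takes two values between any two members of $Z$, and $g$ is almost contained in $Z$.

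A *stem* is a nonempty finite subset of $\mathbb N$ of even size. For a stem $s$ and $Z\in\mathcal S$, let
$$[s,Z]=\{g\in\Omega: s\text{ is an initial segment of }g\text{ and }g\setminus s\subseteq Z\}.$$
This set is nonempty because $\mathcal S$ is countable in $W$. If $|s|=2i$, then $y_i$ and $[a_i,a_{i+1})$ are the *next string* and *next cell* after $s$.

Mathias [Mat77] proved two facts about forcing with pairs consisting of a finite set and a member of $\mathcal S$. First, the generic reals over $M$ are exactly the members of $\Omega$. Second, any statement can be decided by shrinking only the second coordinate. With (S3) and (S5), these give:

- **(M1)** If $F$ is a definable map from $\Omega$ to a finite set of integers and $s$ is a stem, then $F$ is constant on some $[s,Z]$.
- **(M2)** If $g$ lies in a definable set $\mathcal X\subseteq\Omega$, there is $Z\in\mathcal S$ such that $g\in[s,Z]\subseteq\mathcal X$ for all sufficiently long initial stems $s$ of $g$.
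- **(M3)** If $(F_s)$ is a definable family of maps as in (M1), indexed by stems, there is one $Z\in\mathcal S$ such that $F_s$ is constant on $[s,Z]$ whenever $\max s\in Z$.

For (M3), take the least witness to (M1) for each $s$. These witnesses form a family in $M$. Intersect those with $\max s=i$ to obtain $Z_i$, and apply selectivity.

By (M2), a definable map $F:\Omega\to\mathcal P(\mathbb N)$ is determined by the set of triples $(s,Z,i)$ such that $i\in F(g)$ throughout $[s,Z]$. That set belongs to $M$, so by (S2) there are only countably many such maps. Every real in $M[g]$ is the value at $g$ of one of them, namely the evaluation of a name.

**Extending an ultrafilter.** Fix a nonprincipal ultrafilter $U$ of $M$. For a definable $F:\Omega\to\mathcal P(\mathbb N)$ and a stem $s$, put
$$F[s]=\{i:\text{for some }Z\in\mathcal S,\ i\in F(g)\text{ for all }g\in[s,Z]\}\in M.$$
By (M1), the operation $F\mapsto F[s]$ commutes with finite intersections and complements. Call a set *$g$-large* if it equals $F(g)$ for a definable $F$ with $F[s]\in U$ for all sufficiently long initial stems $s$ of $g$.

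The $g$-large sets include the members of $U$ and are closed under finite intersections. By (M2), the empty set is not $g$-large. By (S3), the family of $g$-large sets belongs to $M[g]$. It therefore extends to an ultrafilter of $M[g]$, and we call any such ultrafilter *adapted to $g$*.

Say that $F$ is *positive at $g$* if $F[s]\in U$ for infinitely many initial stems $s$ of $g$. If $F(g)$ lies in an adapted ultrafilter, then $F$ is positive at $g$, since otherwise the complement of $F(g)$ would be $g$-large.

### 5.2 Amalgamating two nested languages

**Lemma 5.1** (Amalgamation Lemma). *Let $1\le m<k$. Let $J$ and $n$ be definable maps on $\Omega$, with $J(g):L_g\to[m]$ and $n(g)\in\mathbb N$. There are $g,h\in\Omega$ such that:*

- **(A0)** *$L_g\subsetneq L_h$, the two languages agree below $n(h)$, and $J(g)\subseteq J(h)$;*
- **(A1)** *every real in $M[g]\cap M[h]$ lies in $M$;*
- **(A2)** *no $g$-cellular function in $M[g]$ contains a pattern from $M[h]$;*
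- **(A3)** *no $h$-cellular function in $M[h]$ contains a pattern from $M[g]$;*
- **(A4)** *every member of an ultrafilter adapted to $g$ meets every member of an ultrafilter adapted to $h$.*

*Proof.* We build $g$ and $h$ by finite extensions.

**The starting position.** Apply (M3) to the $J$-color of the next string after each stem, obtaining $Z'\in\mathcal S$. Take any $g^*\in\Omega$, and let $R\subseteq[m]$ be the set of colors that $J(g^*)$ uses infinitely often. Choose $n_0\ge n(g^*)$ beyond which $J(g^*)$ uses only colors from $R$.

By (M2), followed by (M1), there are a stem $s_0$ with $n_0\le\max s_0\in Z'$ and a set $Z_0\subseteq Z'$ in $\mathcal S$ such that, for all $g\in[s_0,Z_0]$:

- $n(g)\le n_0$;
- beyond $n_0$, the function $J(g)$ uses only colors from $R$, and uses each infinitely often;
- the restriction of $J(g)$ to the strings of $s_0$ does not depend on $g$.

Let $s$ be any stem obtained by appending members of $Z_0$ to $s_0$. By the choice of $Z'$, there is a color $j(s)\in R$ that $J(g)$ gives to the next string, for every $g\in[s,Z_0]$.

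**Moves.** A *position* is a triple $(s,t,Z)$ reachable from $(s_0,s_0,Z_0)$ by finitely many moves of the following kinds. Appended numbers must come from $Z$ and exceed the stem they are appended to.

- A *shrinking move* replaces $Z$ by a subset in $\mathcal S$.
- A *private move* appends a boundary and a string to $t$.
- A *joint move*, allowed only when $j(s)=j(t)$, appends $a<y$ to $s$ and $b<y$ to $t$. The string $y$ is common, but the boundaries may differ.

From any position, private moves can make a joint move available. Indeed, take $h\in[t,Z]$ and follow it until its next string has color $j(s)$.

Call an infinite sequence of moves *exhaustive* if it has infinitely many joint moves and at least one private move, and $Z$ eventually lies inside each member of $\mathcal S$. Exhaustive sequences exist from every position. The stems of such a sequence converge to $g,h\in\Omega$, and $(g,h)\in[s,Z]\times[t,Z]$ for every position along the way. The pair satisfies (A0): common strings receive equal colors, and a private string never enters $L_g$.

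We use (M2) in two ways. Let $\mathcal X,\mathcal Y\subseteq\Omega$ be definable.

- *Locking.* If an exhaustive sequence has limits $g\in\mathcal X$ and $h\in\mathcal Y$, we can stop it at a finite stage and shrink $Z$ so that $[s,Z]\subseteq\mathcal X$ and $[t,Z]\subseteq\mathcal Y$.
- *Steering.* If $[t,Z]$ meets $\mathcal Y$, we can follow a member of the intersection by private moves, and then shrink $Z$, to obtain $[t,Z]\subseteq\mathcal Y$. This leaves $s$ unchanged.

A property of $(g,h)$ is *enforceable* if, from every position, we can reach a position $(s,t,Z)$ such that the property holds throughout $[s,Z]\times[t,Z]$. A single exhaustive sequence can meet countably many enforceable properties.

There are countably many definable maps from $\Omega$ to reals, so it suffices to prove the four claims below. They give (A1)–(A4) in order. For (A2) and (A3), note that a cellular function extends to a total cellular function. Also, any values of a definable map that are not of the required kind can be replaced by a fixed default.

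**Claim 1.** *For definable $F,F':\Omega\to\mathcal P(\mathbb N)$, the property "$F(g)\ne F'(h)$ or $F'(h)\in M$" is enforceable.*

If $F'$ is constant on $[t,Z]$, its value there is definable and lies in $M$. Otherwise, for some $i$, the question "$i\in F'(h)$?" receives both answers on $[t,Z]$. By (M1), the question "$i\in F(g)$?" has a constant answer on some $[s,Z^*]$. Steer $t$ to the opposite answer, and then shrink $Z$ into $Z^*$.

**Claim 2.** *Let $F,F'$ be definable, with each $F(g)$ a total $g$-cellular function and each $F'(h)$ a pattern. Then $F'(h)\not\subseteq F(g)$ is enforceable.*

Take $h\in[t,Z]$ and $u,u'>\max s$ at which $F'(h)$ has different values. Steer so as to fix these two values, and shrink $Z$ to lie above $u$ and $u'$. For every $g\in[s,Z]$, the points $u,u'$ now lie in one cell of $g$, where $F(g)$ is constant.

**Claim 3.** *Let $F,F'$ be definable, with each $F(g)$ a pattern and each $F'(h)$ a total $h$-cellular function. Then $F(g)\not\subseteq F'(h)$ is enforceable.*

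This is the only step that uses $m<k$. Apply (M3) to the value of $F'(h)$ on the next cell. Shrink $Z$ into the resulting set and make one private move. From now on, each second stem $t$ determines the value $v(t)$ that $F'(h)$ takes on the next cell.

Consider the set of pairs $(J(h)(y),F'(h)(y))$ that occur for infinitely many $y\in L_h$. By steering, make this the same set $\Pi$ for all $h\in[t,Z]$. For each $j\in R$, choose $v_j$ with $(j,v_j)\in\Pi$. Since $|R|\le m<k$, there is a color
$$v^*\in[k]\setminus\{v_j:j\in R\}.$$
From any later position and for any $j\in R$, private moves can reach a stem $t$ with $(j(t),v(t))=(j,v_j)$. It suffices to follow any member of $[t,Z]$ far enough.

We now run two exhaustive sequences from the current position. They share $s$ and $Z$, but have their own second stems $t^0,t^1$. Every number chosen is taken from the current $Z$ and exceeds all numbers used so far in either sequence. Enumerate $\mathcal S$, and perform round $r$ as follows.

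1. Shrink $Z$ into the $r$th member of $\mathcal S$, and let $j=j(s)$.
2. Make one or more private moves on $t^0$ until $(j(t^0),v(t^0))=(j,v_j)$. Choose a boundary $b^0$.
3. Do the same on $t^1$, and choose a boundary $b^1$.
4. Choose $a<y$. Append $a,y$ to $s$, and append $b^e,y$ to $t^e$ for $e=0,1$. This is a legal joint move in both sequences.

Let $g,h^0,h^1$ be the limits. On every cell of $h^e$ opened by one of these joint moves, $F'(h^e)$ has some value $v_j$, and so differs from $v^*$.

The cells opened by private moves on $t^e$ in one round form an interval, running from the first private boundary up to $b^e$. By the order in which numbers were chosen, these intervals are pairwise disjoint, over all rounds and both values of $e$. Hence every sufficiently large number lies in a jointly opened cell of at least one of $h^0,h^1$.

Since $F(g)$ is a pattern, it has value $v^*$ at arbitrarily large points. We can therefore choose $u$ and $e$ with
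$$F(g)(u)=v^*\qquad\text{and}\qquad F'(h^e)(u)\ne v^*.$$
Lock these two facts along sequence $e$. This proves the claim.

**Claim 4.** *For definable $F,F':\Omega\to\mathcal P(\mathbb N)$, the following is enforceable: if $F$ is positive at $g$ and $F'$ is positive at $h$, then $F(g)\cap F'(h)\ne\emptyset$.*

Run any exhaustive sequence, with first limit $g$. If $F$ is not positive at $g$, lock this fact and finish. Otherwise, stop at a position with $F[s]\in U$.

Now take $h\in[t,Z]$. If $F'$ is not positive at $h$, steer to fix this fact and finish. Otherwise, follow $h$ by private moves until $F'[t]\in U$. Choose $i\in F[s]\cap F'[t]$, and shrink $Z$ so that $i\in F(g)\cap F'(h)$ throughout $[s,Z]\times[t,Z]$.

This completes the proof of Lemma 5.1. ∎

### 5.3 Arbitrary coloring functions

**Theorem 5.2.** *Let $G\subseteq\mathbb P$ be generic over $W$. If $\mathbb C_k$ is a factor of $\mathbb P$, then $W[G]$ has no identifying global coloring with fewer than $k$ colors. Otherwise, it has none with finitely many colors.*

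*Proof.* Suppose $p_0$ forces that $\tau$ is an identifying global $m$-coloring. In the first case we assume $m<k$, and in the second we set $k=m+1$.

Choose a real $x$ such that $\tau$ is $\mathrm{OD}_x$ and the coordinates of $p_0$ are countable in $M=M_x$. By Lemma 4.2, take a tidy $M$-complete $p\le p_0$. Use the notation of Section 5.1 with $U=U^p$, or with any $U$ if that coordinate is absent.

For each $g\in\Omega$, Lemma 4.4 applies to the cells of $g$. It gives an $M[g]$-complete extension of $p$ whose new patterns are $g$-cellular and whose ultrafilter is adapted to $g$. Let $p_g$ be the least such extension in the canonical well-ordering of $M[g]=M_{x\oplus g}$.

By Lemma 4.6, $p_g$ decides the color that $\tau$ gives to each string of $L_g$. It also decides the least tell-tale bound of $L_g$, which exists by Lemma 3.1. Call the resulting coloring $J(g)$ and the bound $n(g)$. The maps $J$ and $n$ are $\mathrm{OD}_x$, so Lemma 5.1 supplies $g,h$ satisfying (A0)–(A4).

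Properties (A1)–(A4) give the hypotheses of Lemma 4.5 for $p_g$ and $p_h$. These conditions therefore have a common extension. It forces that
$$\tau_{L_g}=J(g)\subseteq J(h)=\tau_{L_h}$$
and that $n(h)$ is a tell-tale bound for $L_h$. But $L_g\subsetneq L_h$, and the two languages agree below $n(h)$. This is a contradiction. ∎

Combining this with Theorem 4.3 and Lemma 3.1(1) proves Theorems 1 and 2, in the following form.

**Theorem 5.3.** *The $\mathbb C_k\times\mathbb U\times\mathbb H$-extension of $W$ satisfies $\chi=k$, and the $\mathbb U\times\mathbb H$-extension satisfies $\chi=\infty$. Both satisfy ZF+DC and contain a nonprincipal ultrafilter on $\mathbb N$ and a Hamel basis.*

In the first model, the $k$-coloring even satisfies the distinguishable coloring condition. So a coloring with that stronger property still cannot be converted into a merely identifying one with fewer colors.

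### 5.4 Colorings without ultrafilters or Hamel bases

The last argument uses tuples of pairwise mutually generic reals, a device from [LZ20].

**Theorem 5.4.** *The $\mathbb C_k$-extension of $W$ satisfies $\chi=k$, and $W$ itself satisfies $\chi=\infty$. Neither model has a nonprincipal ultrafilter on $\mathbb N$ or a Hamel basis.*

*Proof.* Let $\mathbb P$ be $\mathbb C_k$ or the trivial poset. The values of $\chi$ follow from Lemma 3.1(1) and Theorems 4.3 and 5.2.

A nonprincipal ultrafilter gives a homomorphism from $\Gamma=(\mathbb Z/2)^{\mathbb N}$ to $\mathbb Z/2$ that is nonzero on the set $E$ of sequences eventually equal to $1$. A Hamel basis gives a homomorphism from $\Gamma=\mathbb R$ to $\mathbb Q$ that is nonzero on $E=\mathbb Q\setminus\{0\}$. In both cases, $E$ lies in every small model and accumulates at $0$.

Suppose $p_0$ forces that $\dot\phi$ is such a homomorphism. As before, choose $M=M_x$ with $\dot\phi\in\mathrm{OD}_x$ and a tidy $M$-complete $p\le p_0$.

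Let $z\in\Gamma$ be Cohen generic over $M$. The positions of the ones in its binary expansion cut $\mathbb N$ into finite intervals. By genericity, each pattern in $M$ takes two values on one of them. Lemma 4.4 therefore gives a least $M[z]$-complete extension $p_z\le p$. By Lemma 4.6, it decides $\dot\phi(z)$. By (S5), the decided value is the same for all Cohen points $z$ in some nonempty open set $O$.

Choose mutually generic $z_0,z_1,z_2\in O$ sufficiently near one point of $O$, and $\varepsilon\in E$ sufficiently near $0$, that
$$z_3=z_0-z_1+z_2+\varepsilon\in O.$$
Replacing any coordinate of $(z_0,z_1,z_2)$ by $z_3$ is a homeomorphism of $\Gamma^3$ coded in $M$. Hence any two of the four points are mutually generic.

By Lemma 4.5, the union of any two of the conditions $p_{z_i}$ extends both. Each requirement in the definition of $\mathbb C_k$ and its order involves only two patterns, so the union of all four extends all four. It forces $\dot\phi$ to take the same value at $z_0,\dots,z_3$. It thus forces $\dot\phi(\varepsilon)=0$, a contradiction. ∎

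**Remark 5.5** (What remains open). We do not know whether the inaccessible cardinal can be removed. We also do not know whether the full Boolean prime ideal theorem, which is stronger than the existence of an ultrafilter on $\mathbb N$, restricts the value of $\chi$ over ZF+DC.

## References

- [Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45, 1980.
- [CKP26a] M. Charikar, J. Kleinberg, C. Pabbaraju. Globally consistent coloring schemes for language identification. arXiv:2607.11606, 2026.
- [CKP26b] M. Charikar, J. Kleinberg, C. Pabbaraju. Language identification with succinct machine-independent traces. arXiv:2607.12443, 2026.
- [DT03] C. A. Di Prisco, S. Todorčević. Souslin partitions of products of finite sets. *Advances in Mathematics* 176, 2003.
- [Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.
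- [Jec03] T. Jech. *Set Theory*, third edition. Springer, 2003.
- [KST99] A. S. Kechris, S. Solecki, S. Todorčević. Borel chromatic numbers. *Advances in Mathematics* 141, 1999.
- [Läu71] H. Läuchli. Coloring infinite graphs and the Boolean prime ideal theorem. *Israel Journal of Mathematics* 9, 1971.
- [LZ20] P. B. Larson, J. Zapletal. *Geometric Set Theory*. American Mathematical Society, 2020.
- [Mat77] A. R. D. Mathias. Happy families. *Annals of Mathematical Logic* 12, 1977.
- [MSVY26] A. Mehrotra, A. Saberi, G. Velegkas, C. Yi. Non-uniform language identification in the limit. arXiv:2612.23785, 2026.
- [Sol70] R. M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. *Annals of Mathematics* 92, 1970.
- [SS03] S. Shelah, A. Soifer. Axiom of choice and chromatic number of the plane. *Journal of Combinatorial Theory, Series A* 103, 2003.
- [Zap21] J. Zapletal. Krull dimension in set theory. arXiv:2108.09850, 2021.
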